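# Time-memory trade-offs for the distributed control of parabolic equations with and without coarsening in space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the work needed to solve a discretized optimal control problem when the memory is too small to hold the control. The problems have $M$ time steps, stable linear dynamics, a convex cost and a fixed regularization parameter. Their data can be read repeatedly, one time step at a time. Our main result is a lower bound for all algorithms with limited memory, together with a multilevel method in time that nearly attains it.

With $(\log M)^q$ bits per spatial unknown, $q\ge3$ fixed, the worst-case cost of accuracy $1/M$ is $\exp(\Theta(\sqrt{\log M/\log\log M}))$ sweeps over the time interval. A gradient costs only $O(\log M/\log\log M)$ sweeps. With $M^\alpha$ bits per unknown, where $0<\alpha<1$ and $1/\alpha$ is not an integer, accuracy $M^{-\gamma}$ costs $\gamma^{\lceil1/\alpha\rceil}$ sweeps up to a factor $O(\log M)$, for $\gamma$ between 1 and a small power of $M$. The hard problems are abstract parabolic equations of dimension at least $M^4$ with smooth nonquadratic costs.

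For cG(1)dG(r) discretizations of the heat equation on convex domains, coarsening in space and time avoids the lower bound at algebraic accuracies. For instance, if the time step is proportional to the mesh size, the standard linear-quadratic problem can be solved to any fixed algebraic accuracy with $O(1)$ sweeps and $O(1)$ stored spatial vectors.

**KEYWORDS**

Multigrid; PDE-constrained optimization; parabolic equations; checkpointing; time-memory trade-offs; lower bounds

## 1. Introduction

This article is concerned with the work and memory needed to solve control problems modelled on

$$\min_{y,u}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\beta2\|u\|_{L^2(Q)}^2\tag{1}$$

subject to

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0.\tag{2}$$

Here $Q=\Omega\times(0,T)$, and $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron. We also admit other stable linear dynamics, convex tracking terms and control constraints.

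After discretization with $M$ time steps and $N$ spatial unknowns, one simulation, or *sweep*, takes $M$ steps and stores $O(1)$ spatial vectors. Optimization appears much more demanding. It couples a forward equation to a backward one, and the control alone has about $MN$ entries.

Building on [11, 5], Drăgănescu and Hajghassem [6] showed that coarsening in space and time yields preconditioners for (1)-(2) which improve with resolution, so that few sweeps on the finest grid are needed. Their iterates still occupy the whole space-time grid. Their largest example has about $1.35\cdot10^8$ control variables, against $257^2$ in one time level. We ask whether optimization can be as cheap as simulation in work and memory at once, and what the trade-off is when it cannot.

For a single gradient the trade-off is classical. Checkpointing [9, 10] evaluates it with logarithmic overhead in both resources. The technique has been extended to three alternating sweeps [17] and used within Newton methods [3, 18]. These results concern a fixed number of sweeps for a given control, and do not say how to iterate when the control cannot be kept.

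Lossy compression [8] and low-rank formats [19] save memory to the extent that trajectories are compressible. Time-domain decomposition [13] works with interface values, and has multigrid relatives [21]. Brandt's segmental refinement [4, 1] avoids storing the finest grid of an elliptic problem by exploiting spatial locality. We know of no earlier lower bound separating the solution of a control problem from the evaluation of its gradient in this setting.

Our main contribution is a two-sided estimate for the worst-case work, with $\beta$ fixed and $N\ge M^4$. Let the tolerance be $\varepsilon\le1/M$ and the memory $sN$ bits, with $\log^3(1/\varepsilon)\le s\le M$. Put

$$L=\frac{\log M}{\log s},\qquad n=\frac{\log(1/\varepsilon)}{\log s},\qquad
\Psi=\begin{cases}\sqrt n,&n\le L^2,\\ L\,\bigl(1+\log(n/L^2)\bigr),&n>L^2.\end{cases}\tag{3}$$

A gradient costs $O(L)$ sweeps. Theorem 3.1 shows that a solution costs $e^{\Theta(\Psi)}$ sweeps, up to a factor $\log s$. Integer partitions play the role here that binomial coefficients play in checkpointing. Theorem 3.2 gives the exact exponent when $s=M^\alpha$ and $1/\alpha$ is not an integer: in a stated range of tolerances, the work grows like the number of correct digits raised to the power $\lceil1/\alpha\rceil$.

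The lower bounds hold for randomized algorithms and for arbitrary encodings of the stored data. They are proved for equations $y'+\Lambda y=u$ with a symmetric positive definite matrix $\Lambda$, and for convex costs that are neither quadratic nor local in space.

Our second contribution shows that the heat equation is easier than this worst case, because it admits the space-time coarsening of [6]. Theorem 3.3 gives polylogarithmic overhead at every algebraic accuracy, provided the mesh size $h$ decreases algebraically with $M$. For (1)-(2), both overheads are constant if, in addition, the time step exceeds $h^2$ by a power of $1/h$.

Several ingredients are adapted from other work. The model of computation is that of memory-bounded convex optimization [15]. The lower bound uses the recursive counting familiar from pebble games [14], and the argument that a small memory cannot predict many random labels [7]. The recovery of a state from its coarse components is the insertion method of data assimilation [12].

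Section 2 describes the problems and the cost model. Section 3 states the main results and proves the trade-off. Section 4 treats coarsening in space and time, and Section 5 lists open questions.

## 2. Problem description and background

Throughout, $M$ is sufficiently large. The letters $c,C$ in estimates denote positive constants independent of $M,N,s,\varepsilon$. They may depend on $T$, $\beta$ and other parameters declared fixed.

### 2.1. The discrete problem

Let $k=T/M$ and fix $C_0\ge1$. Let $V,Y$ be Euclidean spaces with norm $|\cdot|$, $\dim V=N$ and $\dim Y\le C_0N$. We equip $\mathcal U=Y^M$ with the norm $\|u\|^2=k\sum_m|u_m|^2$. The operator $y=Ku$ is defined by a one-step scheme

$$x_0=0,\qquad x_m=\mathsf A_mx_{m-1}+k\mathsf B_mu_m,\qquad y_m=\mathsf C_mx_{m-1}+k\mathsf D_mu_m,\tag{4}$$

with states $x_m\in V$. We assume $\|\mathsf A_m\|\le1$ and $\|\mathsf B_m\|,\|\mathsf C_m\|,\|\mathsf D_m\|\le C_0$. The adjoint scheme is

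$$p_M=0,\qquad p_{m-1}=\mathsf A_m^*p_m+k\mathsf C_m^*v_m,\qquad (K^*v)_m=\mathsf B_m^*p_m+k\mathsf D_m^*v_m.\tag{5}$$

We seek the minimizer $u^*$ of

$$k\sum_{m=1}^M\Bigl(g_m((Ku)_m)+\varphi_m(u_m)+\frac\beta2|u_m|^2\Bigr).\tag{6}$$

Each $g_m$ is convex with a 1-Lipschitz gradient, and each $\varphi_m$ is proper, closed and convex. We normalize the data by

$$k\sum_m\bigl(|\nabla g_m(0)|^2+\beta\,|\operatorname{prox}_{\varphi_m/\beta}(0)|^2\bigr)\le1.\tag{7}$$

This class contains partial observation, box constraints and $L^1$ control costs. No regularity with respect to $m$ is assumed.

### 2.2. The cost model

An algorithm has $sN$ bits of memory, initially blank, and proceeds in *steps*. In each step it uses the memory and the step number to choose an index $m$, an argument, and one of the following:

- one of the operators in (4), or its adjoint;
- the pair $(g_m,\nabla g_m)$;
- the map $\operatorname{prox}_{\varphi_m/\beta}$.

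It receives the exact value. It then overwrites the memory with an arbitrary measurable function of what it knows, and may write to a write-only output. Random bits are free.

The algorithm *solves* a class of problems if, for each of them, its output $\tilde u$ satisfies $\|\tilde u-u^*\|\le\varepsilon$ with probability at least $2/3$. We denote by $\mathcal W=\mathcal W(M,N,s,\varepsilon)$ the least worst-case number of steps needed to solve all problems of Section 2.1 with $T=\beta=C_0=1$.

Only the lower bound uses the full generality of this model. Our algorithms are deterministic and perform $O(1)$ vector operations per step. In Section 4 they also use grid transfers and coarse time steps. As in [6], we charge these in proportion to their dimension.

A vector of norm at most $\rho$ can be stored with error $\eta$ in $O(N\log(2+\rho/\eta))$ bits. It suffices to round its coordinates to multiples of $\eta/\sqrt{C_0N}$ and use a variable-length code.

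### 2.3. The optimality system

A map $F$ is *firmly nonexpansive* if $\|F(w)-F(w')\|^2\le(F(w)-F(w'),w-w')$. Both $F$ and $\mathcal I-F$ are then 1-Lipschitz. Proximal maps and 1-Lipschitz gradients of convex functions are firmly nonexpansive [2].

The optimality conditions for (6) are $v_m=\nabla g_m((Ku)_m)$ and $u_m=\operatorname{prox}_{\varphi_m/\beta}(-(K^*v)_m/\beta)$. In terms of $z=(\sqrt\beta\,u,v)\in\mathcal U^2$, they read

$$z=\mathcal N(-\mathcal Sz),\qquad \mathcal S=\frac1{\sqrt\beta}\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\tag{8}$$

where

$$\mathcal N(w)_m=\bigl(\sqrt\beta\operatorname{prox}_{\varphi_m/\beta}(w_{1,m}/\sqrt\beta),\ \nabla g_m(w_{2,m})\bigr).$$

The operator $\mathcal S$ is skew-adjoint, $\mathcal N$ is firmly nonexpansive, and $\|\mathcal N(0)\|\le1$. On every level of our methods we use the following forward-backward iteration.

**Lemma 2.1.** *Let $F$ be firmly nonexpansive and $S$ skew-adjoint with $\|S\|\le a$. Put $\omega=(1+a^2)^{-1}$ and $\theta=a(1+a^2)^{-1/2}$.*

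*(i) The equation $w+SF(w)=f$ has a unique solution $w^*$, and $F_S(f):=F(w^*)$ is the unique solution of $z=F(f-Sz)$. The map $F_S$ is firmly nonexpansive, and $\|F_S(f)\|\le(1+a)\|F(f)\|$.*

*(ii) Given $w,\tilde z$ and $\mu\ge1$, define $\Phi(w,\tilde z)=\xi_\mu$ by*

$$\xi_0=w,\qquad \xi_{l+1}=(1-\omega)\xi_l+\omega\bigl(f+S(w-\tilde z-\xi_l)\bigr).\tag{9}$$

*Then*

$$\|\Phi(w,\tilde z)-w^*\|\le(\theta+2\theta^\mu)\bigl(\|w-w^*\|+\|\tilde z-F(w)\|\bigr).\tag{10}$$

*Proof.* Since $S$ is normal with imaginary spectrum, both $(\mathcal I+S)^{-1}S$ and $(1-\omega)\mathcal I-\omega S$ have norm at most $\theta$. Hence $w\mapsto(\mathcal I+S)^{-1}(f+S(w-F(w)))$ is a contraction, which gives existence and uniqueness.

Differences of solutions satisfy $\|\Delta z\|^2\le(\Delta z,\Delta f-S\Delta z)=(\Delta z,\Delta f)$. For $z=F_S(f)$ and $z_0=F(f)$ we have $\|z-z_0\|^2\le-(z-z_0,Sz)=-(z-z_0,Sz_0)$. This proves (i).

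Let $E$ be the sum of the two norms on the right of (10), and $\hat w$ the fixed point of (9). Then $\|\hat w-w^*\|\le\theta E$ and $\|\xi_\mu-\hat w\|\le\theta^\mu\|w-\hat w\|\le2\theta^\mu E$. ∎

### 2.4. The cG(1)dG(r) discretization

Consider nested meshes on $\Omega$ obtained by uniform refinement of a fixed mesh. Let $V_H\subset H_0^1(\Omega)$ be the piecewise linear space with mesh size $H$, and $P_H$ the $L^2$-projection onto it. The finest space is $V=V_h$, with discrete Laplacian $-A_h$. Let $Y\subset L^2((0,1)\times\Omega)$ be a space of dimension $O(N)$ containing $\mathcal P_r((0,1);V)$.

After rescaling the $m$-th time interval to $(0,1)$, the cG(1)dG(r) method for (2) determines $y_m\in\mathcal P_r((0,1);V)$ by

$$\int_0^1(y_m'+kA_hy_m,\psi)\,dt+(y_m(0)-x_{m-1},\psi(0))=k\int_0^1(u_m,\psi)\,dt$$

for all $\psi\in\mathcal P_r((0,1);V)$, and sets $x_m=y_m(1)$.

For each eigenvalue $\lambda$ of $A_h$ this is a system of size $r+1$. It is invertible for all $k\lambda\ge0$, and its inverse tends to zero as $k\lambda\to\infty$. Moreover, $\mathsf A_m=\mathsf A=\mathcal R(kA_h)$, where $\mathcal R$ is the subdiagonal Padé approximant of $e^{-x}$ and $|\mathcal R(x)|<1$ for $x>0$ [20]. Thus the method has the form (4), and $\|\cdot\|$ is the $L^2(Q)$-norm.

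Problem (1)-(2) corresponds to $\varphi_m=0$ and $g_m(y)=\frac12|y-y_{d,m}|^2$, with $y_d$ projected onto $\mathcal U$. In this case $\mathcal N(w)=w+\mathcal N(0)$.

**Proposition 2.2.** *Let $\mathcal K$ be the solution operator of (2). For fixed $r\ge0$, all $H\ge h$ and all integers $\sigma\ge1$,*

$$\|K-\mathcal K\|_{\mathfrak L(L^2(Q))}\le C(k+h^2),\tag{11}$$

$$\|(\mathcal I-P_H)\mathsf A^\sigma\|\le CH^2/(k\sigma).\tag{12}$$

*Estimate (11) also holds on nonuniform time grids with largest step $k$.*

*Proof.* Let $\mathcal K_k$ be the solution operator that is discrete in time only, and $B$ its bilinear form. By [6, Propositions 2.1, 2.3 and Corollary 2.6], which rest on [16],

$$\|K-\mathcal K_k\|\le Ch^2,\qquad\|\partial_t\mathcal Ku\|\le C\|u\|,\qquad\|\Delta\mathcal K_k^*v\|\le C\|v\|.$$

Put $y=\mathcal Ku$ and $z_k=\mathcal K_k^*v$. Let $\Pi y$ be the piecewise polynomial of degree $r$ in time that matches $y$ at the right endpoints and has the same moments up to degree $r-1$. Then $\|y-\Pi y\|\le Ck\|\partial_ty\|$. Galerkin orthogonality and integration by parts give

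$$(\Pi y-\mathcal K_ku,v)=B(\Pi y-y,z_k)=(y-\Pi y,\Delta z_k)\le Ck\|u\|\|v\|,$$

and (11) follows.

Since $\mathcal R(x)=1-x+O(x^2)$ near zero and $\mathcal R(x)=O(1/x)$ at infinity, we have $|\mathcal R(x)|\le(1+cx)^{-1}$ for $x\ge0$. Hence $\|A_h\mathsf A^\sigma\|\le C/(k\sigma)$. Every $v\in V$ is the Ritz projection of $(-\Delta)^{-1}A_hv$, so elliptic regularity yields $|(\mathcal I-P_H)v|\le CH^2|A_hv|$. This proves (12). ∎

## 3. The time-memory trade-off

### 3.1. The main results

**Theorem 3.1.** *Let $N\ge M^4$, $\varepsilon\le1/M$ and $\log^3(1/\varepsilon)\le s\le M$. With $\Psi$ as in (3),*

$$c\,M\,e^{c\Psi}\le\mathcal W(M,N,s,\varepsilon)\le C\,M\,(\log s)\,e^{C\Psi}.$$

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb N$. There is $\alpha'>0$ such that, for $N\ge M^4$ and $1\le\gamma\le M^{\alpha'}$,*

$$c\,M\,\gamma^{\lceil1/\alpha\rceil}\le\mathcal W(M,N,M^\alpha,M^{-\gamma})\le C\,M\,(\log M)\,\gamma^{\lceil1/\alpha\rceil},$$

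*with constants depending only on $\alpha$.*

Both upper bounds hold for every $N$ and all fixed $T,\beta,C_0$, with constants depending on these three parameters. Both lower bounds already hold for the dG(0) discretization of $y'+\Lambda y=u$, with $\varphi_m=0$ and a symmetric positive definite $\Lambda$ known to the algorithm.

For $\varepsilon=1/M$ and $s=\log^qM$, with $q\ge3$ fixed, Theorem 3.1 becomes

$$\mathcal W=M\exp\Bigl(\Theta\bigl(\sqrt{\log M/\log\log M}\,\bigr)\Bigr).\tag{13}$$

Thus no algorithm for the whole class has polylogarithmic overhead in both work and memory. The heat equation behaves differently.

**Theorem 3.3.** *Consider (6) for the discretization of Section 2.4. Fix $\Omega,T,\beta,r$ and $\gamma\ge1$, and assume $h\le M^{-1/\gamma}$. Let*

$$\mathfrak d=\begin{cases}1,&k\ge h^{2-1/\gamma},\\ \log\log M,&h^2/\gamma\le k<h^{2-1/\gamma},\\ \log M,&\text{otherwise}.\end{cases}$$

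*Then accuracy $M^{-\gamma}$ is attained in $O(M\mathfrak d^{\,C}\log M)$ steps, with the memory of $O(\mathfrak d)$ spatial vectors at $O(\log M)$ bits per entry. For problem (1)-(2), $O(M\mathfrak d^{\,C})$ steps suffice.*

Theorems 3.1 and 3.2 follow from Propositions 3.4 and 3.8 below. Theorem 3.3 is proved in Section 4.

### 3.2. The lower bound

Put $\delta=2^{-14}$.

**Proposition 3.4.** *There is an absolute constant $C_1$ with the following property. Let $N\ge M^4$ and $s\ge1$. Let $R\ge0$ and $\nu,\nu_0\ge1$ be integers, and put $D=\nu_0+\nu R$ and $b=\lceil C_1sD\rceil$. If*

$$D\le\sqrt M,\qquad b^R\le M/2,\qquad\varepsilon\le M^{-\nu_0/2}\,(C_1Db^{3R})^{-D-1},\tag{14}$$

*then $\mathcal W\ge\frac\delta4M\nu_0(\delta\nu/2)^R$.*

We hide random vectors in the cost functional, each of which is revealed only to a query that correlates with certain earlier ones. The dependencies force $\nu$ passes over the $b$ subintervals of a time interval. The memory is too small to retain the results for most subintervals, so these must be recomputed in every pass. This happens on $R$ nested time scales.

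#### 3.2.1. The hard problems

We take $T=\beta=1$, $V=Y=\mathbb R^N$ and $\varphi_m=0$, and let all four operators in (4) equal $(\mathcal I+k\Lambda)^{-1}$. Then $u=\mathcal Ly$, where

$$(\mathcal Ly)_m=\bigl((\mathcal I+k\Lambda)y_m-y_{m-1}\bigr)/k,\qquad y_0=0.$$

The optimal state is characterized by

$$(\mathcal L^*\mathcal Ly)_m+\nabla g_m(y_m)=0,\qquad1\le m\le M.\tag{15}$$

First we choose eigenvalues that transmit information over prescribed distances.

**Lemma 3.5.** *For each $1\le\ell\le M$ there is a scalar $\Lambda=\lambda(\ell)>0$ such that $G=(\mathcal L^*\mathcal L+\frac12)^{-1}$ satisfies*

$$\tfrac12\Gamma e^{-|m-m'|/\ell}\le G_{mm'}\le2\Gamma e^{-|m-m'|/\ell}\qquad(m,m'>M/2),$$

*where $\Gamma=\Gamma(\ell)\in[k^2\ell/7,\ k^2\ell/2]$.*

*Proof.* By the intermediate value theorem there is $\zeta=1+k\lambda\in(1,e^{1/\ell})$ with $1+\zeta^2+k^2/2=2\zeta\cosh(1/\ell)$. Row $m$ of $k^2G^{-1}$ is

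$$\zeta\bigl(2\cosh(1/\ell)\,y_m-y_{m-1}-y_{m+1}\bigr),\qquad y_0=0,\quad y_{M+1}=y_M/\zeta.$$

This is a strictly diagonally dominant M-matrix. The fundamental solution on $\mathbb Z$ is $E(j)=\Gamma e^{-|j|/\ell}$, with $\Gamma=k^2/(2\zeta\sinh(1/\ell))$ in the stated range.

Inspection of the two boundary rows shows that $E(m-m')-E(m+m')$ is a subsolution for column $m'$ of $G$. Likewise, $E(m-m')+E(2M+1-m-m')$ is a supersolution. For $m,m'>M/2$, the former is at least $(1-e^{-1})E(m-m')$ and the latter is at most $2E(m-m')$. ∎

*Blocks.* Put $\ell_0=\lfloor M/(2b^R)\rfloor$ and $\ell_j=b^j\ell_0$, so that $M/4\le\ell_R\le M/2$. The last $\ell_R$ time indices form the *root block*, of height $R$. A block of height $j\ge1$ consists of $b$ consecutive blocks of height $j-1$, called its children. The children of a block of height zero are its $\ell_0$ indices.

Let $b_j$ be the number of children at height $j$. Put $\Gamma_j=\Gamma(\ell_j)$, and $\nu_j=\nu$ for $j\ge1$.

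*Bands.* Number the pairs $(j,i)$, with $0\le j\le R$ and $1\le i\le\nu_j$, lexicographically by $l=1,\dots,D$. Assign to them mutually orthogonal coordinate subspaces, or *bands*, of dimension $N_0=\lfloor(N-1)/D\rfloor\ge M^3$. The last coordinate is band $D+1$.

Let $\Lambda$ equal $\lambda(\ell_j)$ on band $(j,i)$, and $\lambda(\ell_R)$ on all remaining coordinates. We write $y^l$ for the component of $y$ in band $l$.

*Shares and keys.* For each block $I$ of height $j$, each $i\le\nu_j$ and each child $J$ of $I$, draw an independent Gaussian vector $v_{I,i,J}$ in band $(j,i)$. It has mean zero and covariance $N_0^{-1}\mathcal I$. We call it a *share* and attach it to the indices in $J$. The *keys* of $I$ are

$$w_{I,i}=b_j^{-1/2}\sum_Jv_{I,i,J},\qquad1\le i\le\nu_j.$$

The share $v_{I,i,J}$ has at most two *locks*:

- the key $w_{I,i-1}$, if $i>1$;
- the last key $w_{J,\nu_{j-1}}$ of the child, if $j>0$.

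Locks always lie in earlier bands. Band $D+1$ has the single share $\pm e_N$, with a random sign. It is attached to the whole root block and locked by the last key of the root.

Let $\mathcal E$ be the event that, in every band, the Gram matrix of the shares is within $1/100$ of the identity in operator norm. The expected squared Frobenius distance is at most $2M^2/N_0$ per band. By Markov's inequality, $\Pr(\mathcal E)\to1$ as $M\to\infty$.

*The cost.* With a large absolute constant $C_2$, define $a_0=1$ and

$$f_l=\frac{a_{l-1}}{C_2D}\quad(l\le D+1),\qquad a_l=f_l\,\Gamma_j\ell_j\,b_j^{-1/2}\quad(l\le D),$$

where $j$ is the height associated with band $l$. Lemma 3.5 gives

$$b^{-2R}/112\le\Gamma_j\ell_j\le1/8,\tag{16}$$

so $a_l\le a_{l-1}/8$.

Fix three smooth functions on $\mathbb R$:

- $\chi_1$ vanishes on $(-\infty,1/9]$ and equals one on $[1/8,\infty)$;
- $\chi_2$ equals one on $(-\infty,16]$ and vanishes on $[25,\infty)$;
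- $\xi$ has compact support, and $\xi(x)=x$ for $|x|\le1$.

For a key $w$ in band $l$, let

$$\chi_w(y)=\chi_1\bigl((w,y)/a_l\bigr)\,\chi_2\bigl(|y^l|^2/a_l^2\bigr).$$

Outside the root block we set $g_m(y)=\frac14|y|^2$. Inside it, exactly one share $v_m^l$ of each band is attached to $m$, and we set

$$g_m(y)=\frac14|y|^2-\sum_{l=1}^{D+1}f_l\,a_{l-1}\,\xi\Bigl(\frac{(v_m^l,y)}{a_{l-1}}\Bigr)\prod_{w\text{ a lock of }v_m^l}\chi_w(y).\tag{17}$$

**Lemma 3.6.** *On $\mathcal E$, these data satisfy the assumptions of Section 2.1. Under (14), the optimal controls for the two signs of $\pm e_N$ are more than $2\varepsilon$ apart.*

*Proof.* Shares and keys have norm at most 2. Each of the at most three nonconstant factors in term $l$ of (17) is therefore bounded, with gradient $O(a_{l-1}^{-1})$ and Hessian $O(a_{l-1}^{-2})$. The Hessian of the term is $O(f_l/a_{l-1})=O(1/(C_2D))$. For large $C_2$ we obtain $0\le\nabla^2g_m\le\mathcal I$. Also $|\nabla g_m(0)|\le2f_1\le1$, which gives (7).

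Define $y$ bandwise by $y_m^l=f_l\sum_{m'}G_{mm'}v_{m'}^l$, with $m'$ ranging over the root block. We claim that $y$ is the optimal state.

Let $m$ lie in a block $I$ of height $j$, and let $l$ be the band $(j,i)$. Then

$$y_m^l=a_lb_j^{-1/2}\sum_v\omega_vv,$$

where $v$ runs over the shares of the band. By Lemma 3.5, $1/(2e)\le\omega_v\le2$ for the shares of $I$. For the shares of a block $t\ge1$ positions away, $0\le\omega_v\le2e^{1-t}$. Hence $b_j^{-1}\sum\omega_v^2<14$, and on $\mathcal E$,

$$|y_m^l|^2<16a_l^2,\qquad(w_{I,i},y_m)\ge\Bigl(\frac1{2e}-\frac{\sqrt{14}}{100}\Bigr)a_l>\frac{a_l}8.$$

In the last band, $|y_m^{D+1}|/(f_{D+1}\Gamma_R\ell_R)\in[1/(2e),2]$ on the root block.

Consequently, every $\chi_w$ in (17) equals one near $y_m$, and every argument of $\xi$ lies in $(-1,1)$. On the root block we thus have $\nabla g_m(y_m)=\frac12y_m-\sum_lf_lv_m^l$, and (15) holds.

Changing the sign changes $y$ by at least $f_{D+1}\Gamma_R\ell_R/(2e)$ in norm. By (16), this is at least

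$$(2e)^{-1}M^{-\nu_0/2}\,(112\,C_2Db^{3R})^{-D-1}.$$

Since $\|K\|\le1$, the controls differ by at least as much. The claim follows if $C_1\ge448\,C_2$. ∎

#### 3.2.2. What the memory can retain

Fix the sign $+$ and a deterministic algorithm making $W\le M^3$ steps. A *query* $(m,y)$ is an evaluation of $(g_m,\nabla g_m)$ at $y$. The answers in all other steps do not depend on the shares.

A query *shows* a key $w$ in band $l$ if $(w,y)>|y^l|/50$. It *releases* a share if the share is attached to $m$ and the query shows all its locks. Every point in the support of $\chi_w$ shows $w$. The answer to a query therefore involves only the terms of (17) whose shares are released.

Let $t_0\le W$. Suppose a key with $b_j$ shares is shown at or after step $t_0$, and let $t$ be the first such step. We say that the key is *recalled from $t_0$* if fewer than $\delta b_j$ distinct shares of it are released in steps $t_0,\dots,t-1$.

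**Lemma 3.7.** *For large $C_1$, the following hold with probability tending to one, uniformly over algorithms. The event $\mathcal E$ occurs, no key is recalled from step 1, and fewer than $\delta b/2$ keys are recalled from each $t_0\le W$.*

*Proof.* There are at most $DM$ keys. Fix a step $t_0$, a memory content, a map $\tau$ from the keys to $\{t_0,\dots,W,\infty\}$, and a set $\mathcal P$ of keys. We simulate the algorithm from step $t_0$ with this memory content, exposing the shares gradually. If step $t$ is a query $(m,y)$, we proceed as follows.

1. For each key $w$ with $\tau(w)=t$ in turn, expose its remaining shares. Let $w'$ be their contribution to $w$. Call $w$ a *hit* if $(w',y)>|y^l|/100$, where $l$ is its band.
2. Expose each share attached to $m$ whose locks all satisfy $\tau\le t$ and are shown by $y$. Answer the query using the quadratic term and the terms of these shares in (17).

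Conditionally on everything exposed before it, $(w',y)$ is a centred Gaussian variable of variance at most $|y^l|^2/N_0$. Hence all keys in $\mathcal P$ are hits with probability at most $\exp(-|\mathcal P|N_0/20000)$.

Now suppose that $\mathcal E$ occurs and the keys in $\mathcal P$ are recalled from $t_0$ in the actual run. Take the actual memory content at $t_0$, and let $\tau$ record the first showing of each key from $t_0$ on. This simulation reproduces the run.

Before time $\tau(w)$, the exposed shares of $w$ are exactly the released ones. For $w\in\mathcal P$ this gives $|w-w'|\le\sqrt{1.01\,\delta}<1/100$. Since $y$ shows $w$, the key is a hit.

There are at most $W2^{sN}(2W+2)^{DM}$ choices of the four fixed objects. We have $sN\le2sDN_0$ and $DM\log(2W+2)=o(N_0)$. Since $b\ge C_1sD$, a union bound with $|\mathcal P|\ge\delta b/2$ proves the last assertion.

For $t_0=1$ the memory content is fixed, so the factor $2^{sN}$ is absent. The same bound then applies with $|\mathcal P|=1$. ∎

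#### 3.2.3. Counting the queries

We can now prove Proposition 3.4.

*Proof.* Assume the conclusions of Lemma 3.7, and put $Q_j=\delta\nu_0\ell_j(\delta\nu/2)^j$. We prove the following by induction on $j$.

*If the last key of a block $I$ of height $j$ is shown during steps $[t_0,t_1]$, and no key of $I$ is recalled from $t_0$, then at least $Q_j$ of these steps are queries with index in $I$.*

Let $\tau_i$ be the first step from $t_0$ on that shows $w_{I,i}$, and put $\tau_0=t_0$. By assumption $\tau_{\nu_j}\le t_1$. If $\tau_i$ is finite, at least $\delta b_j$ shares of $w_{I,i}$ are released in $[t_0,\tau_i)$. For $i>1$, each release shows $w_{I,i-1}$, so it occurs no earlier than $\tau_{i-1}$.

Descending in $i$, we obtain $\nu_j$ disjoint intervals $[\tau_{i-1},\tau_i)$. In each of them, shares attached to at least $\delta b_j$ different children are released. For $j=0$ this gives $\nu_0\delta\ell_0=Q_0$ queries.

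For $j\ge1$, each of these releases shows the last key of the corresponding child. Fewer than $\delta b/2$ children own a key recalled from $\tau_{i-1}$. The induction hypothesis applies to the others, whose index sets are disjoint. The total is at least $\nu(\delta b/2)Q_{j-1}=Q_j$.

Now suppose $W<Q_R$, and note that $Q_R\le M^3$. Apply the claim to the root with $t_0=1$. With probability $1-o(1)$, the last key of the root is never shown. The run is then identical for both signs of $\pm e_N$, and by Lemma 3.6 it fails for at least one of them.

Every deterministic algorithm therefore succeeds on the random problem with probability at most $1/2+o(1)$. Averaging over random bits gives the same bound for randomized algorithms. An algorithm that solves the class succeeds with probability at least $\frac23\Pr(\mathcal E)$, a contradiction. Finally, $\ell_R\ge M/4$ gives the stated bound. ∎

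### 3.3. Coarsening in time only

Let $P(L',n')$ be the number of tuples $(i_1,\dots,i_{L'})$ of nonnegative integers with $\sum_ll\,i_l\le n'$. It counts the partitions of integers up to $n'$ into parts of size at most $L'$.

**Proposition 3.8.** *Let $2\le b\le M$ be an integer, $L_b=\lceil\log M/\log b\rceil$ and $\varepsilon\le1/M$. Every problem of Section 2.1 can be solved with $O(bL_bN\log(1/\varepsilon))$ bits and at most*

$$C\,M\,L_b^2\,\log(1/\varepsilon)\;P\Bigl(L_b-1,\ \frac{C\log(1/\varepsilon)}{\log b}\Bigr)\tag{18}$$

*steps.*

#### 3.3.1. Construction of the method

Split $\{1,\dots,M\}$ recursively into $b$ intervals of nearly equal length, stopping at intervals with at most $b$ indices. An interval at depth $j\le L_b-1$ has at most $2M/b^j$ indices.

For an interval $I$, define $\mathcal S_I$ as in (8), with both schemes started from zero at the ends of $I$. Let $F_I=\mathcal N_{\mathcal S_I}$ in the notation of Lemma 2.1. The solution of (8) is $F_I(0)$ for the full interval.

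If $I$ has children $J$, put

$$F=\bigoplus_JF_J,\qquad S=\mathcal S_I-\bigoplus_J\mathcal S_J.$$

If $I$ is a leaf, put $F=\mathcal N$ and $S=\mathcal S_I$. In both cases $F_I=F_S$.

Every block entry of $K$ has norm at most $C_0^2k$. At depth $j$ we therefore have

$$\|S\|\le(\bar a-1)b^{-j},\qquad\bar a=1+2C_0^2T/\sqrt\beta.$$

We apply Lemma 2.1 with $a=\bar ab^{-j}$. Fix $\mu$ so that the factor in (10) at depth zero is some $q<1$. At depth $j$ the factor is at most $\min(q,3\bar ab^{-j})$. For a small $c_1=c_1(\bar a,q)\in(0,1)$ this is at most $\rho_j^2$, where

$$\rho_j=\min(\sqrt q,\ b^{-c_1j}).\tag{19}$$

As in [6], the contraction improves on finer levels. Define $\kappa$ by $4\kappa(1+\bar a)=1-\sqrt q$.

**Algorithm 1.** Solve$(I,f,\tau)$, for $I$ at depth $j$.

1. Set $w\leftarrow f$. Let $\nu\ge0$ be the least integer with $\tau\rho_j^{-\nu}\ge4\bar a$.
2. For $i=\nu,\nu-1,\dots,0$:
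   - If $I$ is a leaf, set $\tilde z\leftarrow\mathcal N(w)$. Otherwise set $\tilde z|_J\leftarrow$ Solve$(J,w|_J,\kappa\tau\rho_j^{-i})$ for each child $J$ in turn.
   - If $i>0$, set $w\leftarrow\Phi(w,\tilde z)$.
3. Return $\tilde z$.

Trajectories are stored in full only at the leaves. Elsewhere we use two representations.

A trajectory on $J$ is *free* if its components are outputs of (5) and (4), respectively, with zero inputs. It is represented by its *inflow*, the pair of states from which these schemes start.

For an arbitrary $z=(z_1,z_2)$ on $J$, run (4) with input $z_1$ and (5) with input $z_2$, both from zero. The pair of final states is the *outflow* of $z$.

Three operations are available in these representations.

(a) A free trajectory on $I$ is free on each child. One homogeneous sweep in each direction gives the children's inflows.

(b) For any $z$, the trajectory $Sz$ is free on each child. Its inflows, and the outflow of $z$ on $I$, follow from the outflows of $z$ on the children. One sweeps in each direction with zero input and adds these outflows at the interfaces.

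(c) To find the outflow of a free trajectory on $J$, each component must be traversed against the direction in which it is generated. Ordinary checkpointing does this in $O(L_b|J|)$ steps with $O(bL_b)$ vectors: store $b$ equally spaced states and recurse on the pieces in reverse order.

By (a)-(c), all iterates in (9) are free on the children, and $\Phi$ needs only the outflows of $\tilde z$. A call therefore receives an inflow, returns an outflow, and keeps $O(b)$ vectors.

The trajectory $\tilde z$ of the outermost call is never assembled. A leaf writes its values to the output when its own loop index and those of all its ancestors are zero.

#### 3.3.2. Analysis

For $z$ on $I$, put $\langle z\rangle=(\|z\|^2+|I|/M)^{1/2}$. The square of this quantity is additive over children.

**Lemma 3.9.** *In exact arithmetic, Solve$(I,f,\tau)$ returns $\tilde z$ with $\|\tilde z-z^*\|\le\tau\langle z^*\rangle$, where $z^*=F_I(f)$.*

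*Proof.* We use induction from the leaves. Let $w^*=f-Sz^*$. We claim that at the start of pass $i$,

$$\|w-w^*\|\le e_i\langle z^*\rangle,\qquad e_i=\min(\bar a,\ \tau\rho_j^{-i}/4).\tag{20}$$

For $i=\nu$ this follows from $\|f-w^*\|\le(\bar a-1)\|z^*\|$.

If (20) holds, then $\langle F(w)\rangle\le(1+\bar a)\langle z^*\rangle$. The induction hypothesis gives

$$\|\tilde z-F(w)\|\le\kappa\tau\rho_j^{-i}\langle F(w)\rangle\le\tfrac14(1-\sqrt q)\,\tau\rho_j^{-i}\langle z^*\rangle.$$

For $i>0$ we have $e_{i-1}=\tau\rho_j^{1-i}/4$. By (10), the next iterate has error at most

$$\tfrac14\rho_j^2(2-\sqrt q)\,\tau\rho_j^{-i}\langle z^*\rangle\le\bigl(1-(1-\sqrt q)^2\bigr)e_{i-1}\langle z^*\rangle.$$

This proves (20). In the last pass,

$$\|\tilde z-z^*\|\le\|\tilde z-F(w)\|+\|w-w^*\|\le\tfrac\tau2\langle z^*\rangle.\qquad∎$$

We now prove Proposition 3.8.

*Proof.* Call Solve on the full interval with $f=0$ and $\tau_0=\varepsilon\sqrt\beta/(1+\bar a)$. Lemma 2.1(i) gives $\langle z^*\rangle\le1+\bar a$. Hence $\tilde u=\tilde z_1/\sqrt\beta$ has error at most $\varepsilon$.

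*Rounding.* Let every stored vector be rounded with error at most $\eta$. We interpret $f$ and $w$ as the exact trajectories defined by the stored data, and $\tilde z$ as the concatenation of the values actually computed at the leaves.

Since $\|\mathsf A_m\|\le1$, rounding errors in the sweeps accumulate only additively. Every returned outflow is therefore within $M^C\eta$ of the exact outflow of $\tilde z$. The initialization, each leaf evaluation and each application of $\Phi$ are perturbed by at most $M^C\eta$.

Every call has $\tau\ge\tau_0\kappa^{L_b}\ge\varepsilon M^{-C}$ and $\langle z^*\rangle\ge M^{-1/2}$. The initial, inductive and final estimates in Lemma 3.9 each hold with a fixed relative margin. These margins absorb the perturbations if $\eta=\varepsilon M^{-C'}$ with $C'$ large.

*Memory.* From a call to its children, $\langle z^*\rangle$ grows by at most the factor $1+\bar a$. Moreover, $\|w\|\le\|f\|+2\bar a\langle z^*\rangle$, and all tolerances are $O(M)$. Thus all trajectories have norm at most $M^C$.

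The same bound follows for outflows. It also holds for inflows, because (9) updates them by convex combinations. Each vector therefore takes $O(N\log(1/\varepsilon))$ bits, and $O(bL_b)$ vectors are held at a time.

*Work.* Label a pass over a given interval at depth $j$ by the loop indices $(i_0,\dots,i_j)$ of its ancestors and itself. Suppose $l$ is the last position with $i_l\ge1$. The definition of $\nu$ at depth $l$ gives

$$\tau_0\,\kappa^l\rho_l\prod_{l'\le l}\rho_{l'}^{-i_{l'}}<4\bar a.$$

Since $\kappa^l\rho_l\ge M^{-C}$, the product is at most $\varepsilon^{-C}$. By (19), every label satisfies

$$i_0\le C\log(1/\varepsilon),\qquad\sum_{l\ge1}l\,i_l\le C\log(1/\varepsilon)/\log b.$$

Apart from recursive calls, a pass over $I$ costs $O(L_b|I|)$ steps. Summing over intervals, labels and depths gives (18). ∎

### 3.4. Matching the two bounds

We begin with Theorem 3.1.

*Proof.* For the upper bound take $b=\lfloor s^{1/4}\rfloor$. Proposition 3.8 then uses $O(s^{1/4}\log^2(1/\varepsilon))\le s$ bits per unknown, and $L\le L_b\le CL$. For any $t>0$,

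$$P(L_b,Cn)\le e^{Cnt}\prod_{l=1}^{L_b}(1-e^{-tl})^{-1}.$$

The product is at most $e^{\pi^2/(6t)}$. If $n\le L^2$, the choice $t=n^{-1/2}$ gives $P\le e^{C\Psi}$.

If $n>L^2$, choose $t=L/n$. Each factor is then at most $C/(tl)$, so the product is at most $(Cn/L)^{L_b}/L_b!$. Again $P\le e^{C\Psi}$. The remaining factor in (18) is $O(ML^2n\log s)$, and $L^2n\le n^3\le e^{C\Psi}$.

For the lower bound, Proposition 3.4 with $R=0$ and $\nu_0=1$ first gives

$$\mathcal W\ge cM.\tag{21}$$

Let $\lambda=\min(\sqrt n,L)$, so that $\Psi=\lambda(1+\log(n/\lambda^2))$. Put $R=\lfloor c_2\lambda\rfloor$, with a small absolute constant $c_2\le1/3$.

If $R\ge1$, take $\nu_0=1$ and $\nu=\lfloor n/(48R^2)\rfloor$. For small $c_2$ we have $\delta\nu/2\ge en/\lambda^2$. Also $D\le n\le s^{1/3}$, so the number $b$ of Proposition 3.4 satisfies $b\le s^2$ and $b^R\le M^{2/3}$. Furthermore,

$$(D+1)\log(C_1Db^{3R})\le3\nu R\cdot8R\log s\le\tfrac12\log(1/\varepsilon).$$

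Since $M^{-1/2}\ge\sqrt\varepsilon$, condition (14) holds. Hence $\mathcal W\ge cM(en/\lambda^2)^R\ge cMe^{c_2\Psi/2}$.

If $R=0$, then $n$ or $L$ is bounded by an absolute constant. For bounded $n$, (21) suffices. For bounded $L$ and large $n$, we have $\Psi\le C\log n$. Condition (14) then holds with $R=0$ and $\nu_0=\lfloor n/(L+2)\rfloor$, because $C_1\nu_0\le s$. This gives $\mathcal W\ge cMn\ge cMe^{c\Psi}$. ∎

Next we prove Theorem 3.2.

*Proof.* Let $j=\lceil1/\alpha\rceil$. Choose $\alpha'\in(0,1/2)$ with $\alpha'<\alpha-1/j$ and $(\alpha+\alpha')(j-1)<1$.

In Proposition 3.8 take $b=\lceil M^{1/j}\rceil$, so that $L_b\le j$. The method uses $O(M^{1/j}\gamma\log M)\le M^\alpha$ bits per unknown. Since $P(j-1,C\gamma)\le C\gamma^{j-1}$, it takes $O(M\gamma^j\log M)$ steps.

For the lower bound we may assume $\gamma\ge9j$, in view of (21). In Proposition 3.4 take $R=j-1$ and $\nu=\nu_0=\lfloor\gamma/(9j)\rfloor$. Then $D=j\nu\le M^{\alpha'}$, $b^R\le M/2$ and $C_1Db^{3R}\le M^4$. The last bound in (14) is therefore at least $M^{-9j\nu}\ge M^{-\gamma}$. We conclude that $\mathcal W\ge cM\nu^j\ge cM\gamma^j$. ∎

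## 4. Coarsening in space and time

The hard problems have a large eigenspace at each of many time scales. The Laplacian has few slow modes, and we use this twice to prove Theorem 3.3. First, a coarse space-time grid that fits in memory reduces the problem to a fixed number of alternating sweeps. Second, coarse spatial grids compress the checkpoints of these sweeps.

### 4.1. The two-grid iteration

Choose a mesh of size comparable to $h^{1/2}$. Group the time steps into $\min(M,\lceil1/h\rceil)$ intervals of nearly equal length. The cG(1)dG(0) space $\mathcal U_c\subset\mathcal U$ on this grid has dimension $O(h^{-1-d/2})=O(N)$.

Let $K_c$ be its solution operator, $\mathcal S_c$ the corresponding operator (8), and $\pi$ the orthogonal projection onto $\mathcal U_c^2$. Then $\mathcal S_c=\pi\mathcal S_c\pi$. By (11),

$$\|\mathcal S-\mathcal S_c\|\le C(k+h)\le CM^{-1/\gamma}.\tag{22}$$

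Starting from $z^0=0$, define the *layers*

$$z^i=\mathcal N(w^i-\mathcal Sz^{i-1}),\tag{23}$$

where $w^i\in\mathcal U_c^2$ approximates the solution of

$$w+\mathcal S_c\,\mathcal N(w-\mathcal Sz^{i-1})=\mathcal S_cz^{i-1}.\tag{24}$$

If $w^i$ is exact, then $z^i=\mathcal N_{\mathcal S_c}((\mathcal S_c-\mathcal S)z^{i-1})$. The solution $z^*$ of (8) is a fixed point of this map. If $w^i$ has error $\eta_i$, Lemma 2.1(i) and (22) give

$$\|z^i-z^*\|\le CM^{-1/\gamma}\|z^{i-1}-z^*\|+\eta_i.\tag{25}$$

Thus $i_*=\lceil\gamma^2\rceil+1$ layers suffice. We store only $w^1,\dots,w^{i_*}$ and regenerate the layers when they are needed.

**Proposition 4.1.** *Under the assumptions of Theorem 3.3, let $w^1,\dots,w^i$ be stored and bounded, with $i\le i_*$. For every fixed $\gamma'$, the values $z_1^i,\dots,z_M^i$ can be produced in order, each with error at most $M^{-\gamma'}$. This takes $O(M\mathfrak d^{\,i_*})$ steps and $O(\mathfrak dN\log M)$ bits.*

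### 4.2. Coarse checkpoints

Let $x_m^l,p_m^l$ be the states of (4) and (5) that arise in the evaluation of $\mathcal Sz^{l-1}$. We call them the states of layer $l$. They are bounded. The value $z_m^i$ is a Lipschitz function of $x_{m-1}^l,p_m^l$ for $l\le i$, computable in $O(1)$ steps.

Let $\eta$ be the rounding error, a negative power of $M$ to be fixed below. Given integers $\sigma\le M$ and $\nu\ge1$ with $\Theta=k\sigma/h^2\ge1$, choose a mesh with $H$ comparable to $h\Theta^{1/4}$. By (12), and since $d\ge2$,

$$\vartheta:=\|(\mathcal I-P_H)\mathsf A^\sigma\|\le C\Theta^{-1/2},\qquad\dim V_H\le CN\Theta^{-1/2}.\tag{26}$$

A *coarse checkpoint* at $m$ consists of $P_Hx_{m'}^l$ and $P_Hp_{m'}^l$ for the layers computed so far. These are recorded at the nodes $m'\in m+\sigma\mathbb Z$ with $|m'-m|\le i_*(\nu+1)\sigma$. The checkpoint has $O(\nu N\Theta^{-1/2})$ entries.

**Lemma 4.2.** *Assume $\vartheta\le1/2$ and $\vartheta^\nu\le\eta$. The states at $m$ of all recorded layers can be restored from a coarse checkpoint in $(C\nu\sigma)^{i_*}$ steps, using $O(1)$ vectors. If the recorded values have errors at most $E$, the restored states have errors at most $C(E+M\eta)$. The constants are independent of $\nu$ and $\sigma$.*

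*Proof.* To obtain $x_{m'}^l$, start at the last recorded node not exceeding $m'-\nu\sigma$, with the recorded value as initial state. Run (4) up to $m'$. At every recorded node, replace the $P_H$-component by the recorded one.

Each input $z_{m''}^{l-1}$ requires states of lower layers at $m''-1$ and $m''$. We compute them afresh by the same procedure, and treat adjoint states symmetrically. The recursion has depth at most $i_*$, and each level extends the range of nodes by less than $(\nu+1)\sigma$. Thus only available records are used, and the work and memory are as stated.

Suppose lower layers are obtained with error at most $E'$. From one recorded node to the next, the error $e$ of layer $l$ becomes at most $\vartheta e+E+C(E'+M\eta)$. At least $\nu$ such transitions occur. The final error is therefore at most $C(\vartheta^\nu+E+E'+M\eta)$. Induction on $l$ completes the proof. ∎

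We turn to the proof of Proposition 4.1.

*Proof.* We use a tree of intervals whose leaves are single indices. An interval of length $\ell$ is split into $b\ge2$ nearly equal children, with checkpoints at the interior endpoints. Either $b=2$ and the checkpoint contains the full states, or the checkpoints are coarse. In the second case we require the assumptions of Lemma 4.2 together with

$$(C\nu\sigma)^{i_*}\le\lfloor\ell/b\rfloor,\qquad b\,\nu\,\Theta^{-1/2}=O(1).\tag{27}$$

The first condition keeps all recorded nodes inside the interval, and makes restoration no more expensive than a sweep over a child. The second limits the checkpoints of the interval to $O(N)$ entries.

*Choice of the tree.* We show that depth $O(\mathfrak d)$ is possible.

Suppose $k\ge h^{2-1/\gamma}$. Take $\sigma=1$, so that $\Theta\ge M^{1/\gamma^2}$. A constant $\nu$ then gives $\vartheta^\nu\le\eta$. Put $\ell_*=\lceil(C\nu)^{i_*}\rceil$. While $\ell\ge2\ell_*$, take $b=\lfloor\min(\Theta^{1/2},\ell/\ell_*)\rfloor$. After $O(1)$ levels the lengths are bounded, and we finish by bisection.

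In the second case of the theorem we have $\Theta\ge\sigma/\gamma$. Take

$$\nu=\lceil\log_2(1/\eta)\rceil,\qquad\sigma=\lfloor\ell^{1/(4i_*)}\rfloor,\qquad b=\lfloor\sigma^{1/4}\rfloor.$$

All requirements hold while $\ell\ge(\log M)^C$, for a suitable $C$. Each level reduces $\log\ell$ by a fixed factor, so this stage has $O(\log\log M)$ levels. Bisection adds another $O(\log\log M)$.

In the remaining case we use bisection throughout.

*The procedure.* We define Stream$(I,i)$ by nested checkpointing, in the manner of [17]. It receives the forward states at the left end of $I$ and the adjoint states at the right end, for layers $l\le i$. It produces $z^i$ on $I$ in either prescribed direction. This is immediate if $i=0$ or $|I|=1$.

Otherwise, for $l=1,\dots,i$, it runs the forward and the adjoint scheme of layer $l$ across $I$ and records their checkpoints. The inputs $z^{l-1}$ are supplied by Stream$(J,l-1)$, called on the children in the appropriate order. Finally it calls Stream$(J,i)$ on each child. Before each recursive call, the required boundary states are restored from the checkpoints.

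*Cost.* At most one call per depth is active, so $O(\mathfrak dN)$ entries are stored. Let $W_j(i)$ be the largest work per time index on an interval of height at most $j$. Then $W_0(i)$ and $W_j(0)$ are $O(1)$, and

$$W_j(i)\le W_{j-1}(i)+2\sum_{l<i}W_{j-1}(l)+C.$$

Induction on $i$ gives $W_j(i)=O((j+1)^i)$.

*Errors.* Let $E_l$ bound the errors of all computed states and records of layers up to $l$, with $E_0=0$. The boundary states of the outermost call are exact.

A sweep of layer $l$ adds at most $C(E_{l-1}+M\eta)$ to the error of its initial state. By Lemma 4.2, restoration multiplies the resulting error by at most a constant and adds a term of the same size. Both happen once per level, and the depth is at most $\lceil\log_2M\rceil$. Hence

$$E_l\le M^C(E_{l-1}+\eta),$$

with $C$ independent of $\eta$. It follows that $E_{i_*}\le M^{C'}\eta$. Taking $\eta$ to be a sufficiently small negative power of $M$ gives the claim. ∎

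We conclude with the proof of Theorem 3.3.

*Proof.* Equation (24) has the form of Lemma 2.1, with $S=\mathcal S_c$ and $F(w)=\mathcal N(w-\mathcal Sz^{i-1})$. Starting from zero, $O(\log M)$ applications of $\Phi$ solve it to accuracy $M^{-\gamma-1}$. All iterates lie in $\mathcal U_c^2$ and are bounded.

The only fine-grid quantities needed are $\pi z^{i-1}$ and $\pi F(w)$. We accumulate each of them while the corresponding layer is produced by Proposition 4.1, with $w^i=w$ in the second case. By (10), evaluation and rounding errors of size $M^{-\gamma'}$ do not affect the conclusion if $\gamma'$ is large. An application of $\mathcal S_c$ costs $O(1)$ fine steps, since $\dim\mathcal U_c=O(N)$.

By (25), the first component of $z^{i_*}/\sqrt\beta$ has the required accuracy. One more use of Proposition 4.1 writes it to the output. In total the proposition is used $O(\log M)$ times.

For (1)-(2) we have $\pi F(w)=w+\pi F(0)$ on $\mathcal U_c^2$. Each equation (24) then requires only $\pi z^{i-1}$ and $\pi F(0)$, so the proposition is used $O(1)$ times. ∎

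## 5. Conclusions and future work

We have bounded from both sides the worst-case work of convex distributed control with limited memory. The bounds agree up to constants in the exponent and a factor $\log s$. In the range of Theorem 3.2, they agree up to a factor $O(\log M)$. By (13), the logarithmic overheads of checkpointing do not carry over from gradients to solutions. For the heat equation at algebraic accuracy, coarsening in space and time reduces both overheads to polylogarithmic or even constant size.

The results are asymptotic. We have not optimized the constants or implemented the methods, and the dependence of the upper bounds on $\beta$ and $T$ remains to be studied. It is open whether the factor $\log s$ in Theorem 3.1 is necessary. Our lower bound also relies on a nonquadratic cost, so the worst-case trade-off for quadratic costs, with or without box constraints, may be smaller.
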